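\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\cum}{\operatorname{cum}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\st}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf{1}}

\begin{document}
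\begin{center}
{\Large\textbf{On the Entropic Optimal Transport Filter in High Dimensions:\\[2pt] A Nearly Linear Number of Particles Suffices}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the filtering of a hidden Markov process whose $d$ components interact weakly along an arbitrary graph of bounded degree. The bootstrap particle filter typically needs exponentially many particles for this task. Block particle filters avoid this, but they are biased at block boundaries and do not approximate the joint law. We construct a version of the entropic optimal transport filter (EOTF) whose Schr\"odinger potential is assembled, by inclusion--exclusion, from transport problems on small sets of sites. The method is recursive and uses the dynamics only through simulation. Fix the regularization and any $\gamma>0$. If the interaction is below a threshold that does not depend on $d$, then $\cO(\delta^{-2-\gamma}\log d)$ particles give accuracy $\delta$ at all sites simultaneously, and the learned transport plan is within Kullback--Leibler divergence $\cO(d\delta^2)$ of the exact one. The bounds hold with high probability, uniformly in time and in the observations. In particular, $\cO(d^{1+\gamma})$ particles suffice to sample the whole $d$-dimensional filter in total variation. We also show that no simulation-based method can improve on a divergence of order $d/N$ with $N$ simulations. The results cover finite-state interacting systems and coupled diffusions on the circle.
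\end{abstract}

\section{Introduction}\label{sec:intro}

Particle filters (PFs) approximate the conditional law of a hidden Markov process by propagating, weighting and resampling an ensemble. Under mixing conditions their error with $N$ particles is $\cO(N^{-1/2})$ uniformly in time \cite{delmoral}. When the state has $d$ components, each of which is observed, the weights collapse unless $N$ is exponential in $d$ \cite{bengtsson}.

The benchmark remedy with guarantees is the block particle filter of Rebeschini and van Handel \cite{rvh,rvh2}; a related projection appears in \cite{boyen}. For weakly interacting models its local error is bounded uniformly in time and dimension. On a $q$-dimensional lattice the optimized bound is $\exp\{-c(\log N)^{1/q}\}$, which is slower than any power of $N$ when $q\ge2$. It holds only far from the block boundaries, and on an expander graph those boundaries contain a fixed fraction of the sites. The blocks are also made independent at every step, so the method does not approximate the joint law of the state.

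Another remedy replaces resampling by transport \cite{reich,corenflos}. Localized transport filters perform well in experiments \cite{cheng,graham}. Error analyses of transport filters are given in \cite{aljarrah,jorgensen}, and localization for a single fixed target is studied in \cite{gottwald,cui}. Zhao and Jasra \cite{zhao} introduced the entropic optimal transport filter (EOTF), which moves each particle with the conditional kernel of a learned Schr\"odinger potential. They observed numerically that it degrades less than the PF as $d$ grows. Their analysis is at fixed time. It assumes a propagation-of-chaos bound, and it assumes that the Kullback--Leibler error of the learned plan is small. They ask for time-uniform estimates, for proofs of these two assumptions, and for a localized method suited to high dimensions.

We address these questions for the single-level filter, with three results. First, for weakly interacting laws, the $d$-dimensional Schr\"odinger potential can be recovered with exponential accuracy from the potentials of small marginal problems (Theorem~\ref{thm:potential}). No convexity is needed. Second, this expansion gives a filter whose learning errors do not accumulate. The main result, Theorem~\ref{thm:main}, states that with $N\ge\delta^{-2-\gamma}\log(2d/\alpha)$ particles, at any time $n$ and with probability at least $1-\alpha$,
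\[
 \text{the error at every site is }\cO(\delta),\qquad
 \KL(\widehat\pi_n\Vert\pi_n)+\KL(\pi_n\Vert\widehat\pi_n)=\cO(d\delta^2).
\]
Here $\pi_n$ is the exact entropic plan from predictor to filter and $\widehat\pi_n$ is the learned one. Thus the Monte Carlo rate is nearly restored, and a nearly linear number of particles is enough to sample the entire filter. Third, the divergence bound is optimal up to $\gamma$ and the logarithm (Proposition~\ref{prop:lower}). To our knowledge, no earlier recursive filter that only simulates the dynamics has been shown to have either guarantee for interacting nonlinear models on general graphs. If transition densities can be evaluated and past data revisited, space-time Markov chain methods are an alternative \cite{marthi}.

As in \cite{rvh2}, the interaction must be weak while the single-site dynamics need only mix. The bounds of \cite{rvh,rvh2} concern expected local errors, have no factor $\log d$, and allow general single-site spaces. Ours hold for all sites at once, on a finite set or the circle.

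Several ideas come from statistical mechanics. Inclusion--exclusion over clusters is the basis of the cluster variation method \cite{kikuchi}, and cluster expansions are used to learn a fixed Gibbs law in \cite{cocco,haah}. Treating a transformation of Gibbs laws as an analytic map on a space of interactions follows \cite{israel}. The combinatorial estimates are those of \cite{penrose,kp,fmn}.

Section~\ref{sec:setup} sets up the model and Section~\ref{sec:method} gives the algorithm. Section~\ref{sec:theory} contains the analysis and Section~\ref{sec:examples} the examples. Two proofs are in Appendix~\ref{app:proofs}, and the cost is treated in Appendix~\ref{app:implement}.

\section{Problem setup and preliminaries}\label{sec:setup}

\subsection{Partially observed interacting system}

Let $V$ be the vertex set of a connected graph with $|V|=d$ and degrees at most $\Delta$. Each site takes values in $E$, which is either the circle or a finite set identified with $\mathbb Z/q\mathbb Z$. Densities are taken with respect to the uniform probability measure. The signal is a Markov chain on $E^V$ with initial law $\mu_0$ and kernels $M_n$. The observations are fixed, and $G_n$ is the likelihood at time $n$. The predictor and the filter are
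\[
 \rho_n=\eta_{n-1}M_n,\qquad \eta_n=\frac{G_n\rho_n}{\rho_n(G_n)},\qquad \eta_0=\mu_0.
\]
We consider likelihoods $G_n(x)=\prod_vg_{n,v}(x_v)$ and write $G_{n,T}$ for the product over $T\subset V$. The marginal density of a measure $\rho$ on $E^T$ is $\rho_T$. Throughout, $\kappa\ge3$ is a constant that bounds the model data.

\subsection{Entropic optimal transport}

Fix $\eps>0$ and a measurable cost $c:E^2\to[0,\kappa]$, for instance half the squared distance. Put $c_T(x,y)=\sum_{v\in T}c(x_v,y_v)$. The entropic plan between two laws $\mu,\nu$ on $E^T$ minimizes $\pi(c_T)+\eps\KL(\pi\Vert\mu\otimes\nu)$ over their couplings. It is the only coupling whose density with respect to $\mu\otimes\nu$ has the form $e^{f(x)+g(y)-c_T(x,y)/\eps}$ \cite{nutz}.

Write $\equiv$ for equality up to an additive constant, and $\osc f=\sup f-\inf f$. For a function $\rho$ on $E^T$ with bounded logarithm, consider the Schr\"odinger system
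\begin{equation}\label{eq:system}
\begin{aligned}
 \phi(x)&\equiv\log\rho(x)-\log\int e^{\psi(y)-c_T(x,y)/\eps}G_{n,T}(y)\,\dd y,\\
 \psi(y)&\equiv\log\rho(y)-\log\int e^{\phi(x)-c_T(x,y)/\eps}\,\dd x.
\end{aligned}
\end{equation}
We use Birkhoff's theorem \cite{birkhoff} in the following form. If $\osc\log k\le t$ and $\nu$ is a nonzero finite measure, then $f\mapsto\log\int k(\cdot,y)e^{f(y)}\nu(\dd y)$ is $\tanh(t/2)$-Lipschitz for the seminorm $\osc$. Since $1-\tanh(t/2)\ge e^{-t}$, the contraction principle shows that \eqref{eq:system} has a bounded solution, unique up to constants. Its second component, denoted by $\Psi_{n,T}(\rho)$, satisfies
\begin{equation}\label{eq:crude}
 \osc\{\Psi_{n,T}(\rho)-\Psi_{n,T}(\rho')\}\le e^{\kappa|T|/\eps}\osc\log(\rho/\rho').
\end{equation}
A bounded function $\psi$ on $E^V$ defines the transport kernel
\[
 K_{n,\psi}(x,\dd y)\propto e^{\psi(y)-c_V(x,y)/\eps}G_n(y)\,\dd y.
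\]
For $\psi=\Psi_{n,V}(\rho_n)$, the law $\pi_n(\dd x,\dd y)=\rho_n(\dd x)K_{n,\psi}(x,\dd y)$ is the entropic plan from $\rho_n$ to $\eta_n$.

\subsection{Notation and standing conventions}

For nonempty $S\subset V$, let $\st S$ be the smallest size of a connected set containing $S$. It is monotone in $S$, and $\st{S\cup S'}\le\st S+\st{S'}$ when $S$ meets $S'$. A site lies in at most $(e\Delta)^m$ connected sets of size $m$, so
\begin{equation}\label{eq:count}
 \#\{S\ni v:\st S=m\}\le(2e\Delta)^m.
\end{equation}

Let $\tau_v^af$ be $f$ with coordinate $v$ set to $a$. For $A\subset V$ and $R>0$, define
\[
 D_Af=\sup_{a,a'}\Big\|\prod_{v\in A}(\tau_v^{a_v}-\tau_v^{a'_v})f\Big\|_\infty,\qquad
 |f|_R=\sum_{A\ne\emptyset}R^{|A|}D_Af,\qquad |f|_R^+=|f|_R+\|f\|_\infty.
\]
We write $D_v=D_{\{v\}}$. If $R\ge1$ and $f$ depends only on $x_S$, then $\osc f\le|f|_R\le(1+2R)^{|S|}\osc f$. We need three further facts.
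\begin{enumerate}[label=(F\arabic*),leftmargin=3em]
\item $|fg|_R^+\le|f|_R^+|g|_R^+$, by the Leibniz rule for differences.
\item A product Markov kernel $Q=\bigotimes_vQ_v$ has \emph{coefficient} $\lambda$ if $\|Q_v(a,\cdot)-Q_v(a',\cdot)\|_{\rm TV}\le\lambda$ for all $v,a,a'$. Then $D_A(Qf)\le\lambda^{|A|}D_Af$. Indeed, each $Q_v(a,\cdot)-Q_v(a',\cdot)$ is a mixture of differences of point masses, with total weight at most $\lambda$.
\item Given a base point $o$, set $f_{[A]}(x)=\sum_{T\subset A}(-1)^{|A\setminus T|}f(x_T,o_{V\setminus T})$. Then $\sum_{A\subset T}f_{[A]}(x)=f(x_T,o_{V\setminus T})$. Also $|f_{[A]}|_R^+\le(1+R)^{|A|}D_Af$, because $f_{[A]}$ depends only on $x_A$ and $D_Bf_{[A]}\le D_Af$ for $B\subset A$.
\end{enumerate}

An \emph{interaction} is a family $H=(H_S)_{\emptyset\ne S\subset V}$ of bounded functions $H_S(x_S)$, each defined up to a constant. Put $H^T=\sum_{S\subset T}H_S$. By M\"obius inversion, the functions $H^T$ can be prescribed freely and they determine $H$. Interactions form a Banach space under either of the norms
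\[
 \|H\|_{R,\theta}=\max_v\sum_{S\ni v}e^{\theta\st S}|H_S|_R,\qquad
 \|H\|^\Sigma_{R,\theta}=\sum_Se^{\theta\st S}|H_S|_R,\qquad\theta\ge0.
\]
Product kernels act on interactions term by term. For a collection $\cS$ of sets, $\one_\cS H$ keeps the terms indexed by $\cS$.

Let $\rho$ and $\rho^0$ be densities with bounded logarithms, with $\rho^0$ a product. We define the interaction $h[\rho|\rho^0]$ by
\[
 h[\rho|\rho^0]^T\equiv\log(\rho_T/\rho_T^0)\quad\text{for all }T.
\]
Its terms with $|S|\ge2$ do not depend on $\rho^0$.

\section{Method}\label{sec:method}

\subsection{Cluster EOT filter}

The EOTF of \cite{zhao} fits its potential to the globally weighted ensemble, so the fit inherits the collapse of the weights. We solve \eqref{eq:system} only on small sets and combine the solutions. For a target accuracy $\delta$ and a tuning constant $\theta\ge1$, let
\[
 \ell=\lfloor\theta^{-1}\log(1/\delta)\rfloor,\qquad\cF=\{T\ne\emptyset:\st T\le\ell\}.
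\]
Let $\mathsf e_j$ be the characters of $E^V$, indexed by $j\in\mathbb Z^V$ or $j\in\{0,\dots,q-1\}^V$, and put $|j|=\sum_v|j_v|$. Given training points $\check x^1,\dots,\check x^N$, we estimate the marginal density on $T$ by
\begin{equation}\label{eq:estimator}
 \check\rho_T=\sum_{\supp j\subset T,\ |j|\le4\kappa\log(1/\delta)}\Big(\frac1N\sum_{i=1}^N\overline{\mathsf e_j(\check x^i)}\Big)\mathsf e_j,
 \qquad\text{clipped to }[(2\kappa)^{-|T|},(2\kappa)^{|T|}].
\end{equation}
For finite $E$ with $q\le\kappa$, all characters on $T$ are retained and this is a clipped histogram.

\begin{algorithm}[ht]
\caption{Cluster EOT filter}\label{alg}
\begin{algorithmic}[1]
\Require Ensemble size $N$, accuracy $\delta$, regularization $\eps$, tuning constants $R,\theta,b$
\State Draw $x_0^1,\dots,x_0^N$ independently from $\mu_0$
\For{$n=1,2,\dots$}
\State For each $i$, draw $\widetilde x_n^i$ and $\check x_n^i$ independently from $M_n(x_{n-1}^i,\cdot)$
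\State For $T\in\cF$, form $\check\rho_{n,T}$ from $\{\check x_n^i\}$ by \eqref{eq:estimator} and compute $\Psi_{n,T}(\check\rho_{n,T})$
\State For $S\in\cF$, set $\widehat\psi_{n,S}=\sum_{\emptyset\ne T\subset S}(-1)^{|S\setminus T|}\Psi_{n,T}(\check\rho_{n,T})$
\State \textbf{Safeguard:} if $\|(\widehat\psi_{n,S})_{S\in\cF,\,|S|\ge2}\|_{R,\theta}>b$, set all terms with $|S|\ge2$ to zero
\State Let $\widehat K_n=K_{n,\psi}$ with $\psi=\sum_{S\in\cF}\widehat\psi_{n,S}$
\State For each $i$, draw $x_n^i\sim\widehat K_n(\widetilde x_n^i,\cdot)$ independently
\EndFor
\end{algorithmic}
\end{algorithm}

The procedure is Algorithm~\ref{alg}. Only the ensemble is carried from one time to the next. Over a long run the training sample will occasionally be poor. The safeguard keeps the kernel easy to sample at such times and lets the filter recover.

\subsection{Evaluation particles}

As in \cite{zhao}, we separate fitting from evaluation. Evaluation particles start from $\mu_0$ and are moved by $M_1,\widehat K_1,M_2,\widehat K_2,\dots$, without taking part in the fit. Given the run of Algorithm~\ref{alg}, they are independent, with laws
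\[
 \widehat\rho_n=\widehat\eta_{n-1}M_n,\qquad\widehat\eta_n=\widehat\rho_n\widehat K_n,\qquad\widehat\eta_0=\mu_0.
\]
The learned plan is $\widehat\pi_n(\dd x,\dd y)=\widehat\rho_n(\dd x)\widehat K_n(x,\dd y)$. The particles $x_n^i$ are reused at every step and are dependent. We write $\eta_n^N$ for their empirical measure.

\section{Theory}\label{sec:theory}

We first show that prediction contracts interactions. We then show that the transport step does not expand them to first order, however the potential is truncated. The sampling error is controlled next, and the three estimates are combined in Theorem~\ref{thm:main}.

\subsection{Standing hypotheses}

\begin{enumerate}[label=\textbf{(A\arabic*)},leftmargin=3.2em]
\item \textbf{Weak interaction.} The law $\mu_0$ is a product, and
\[
 M_n(x,\dd z)=\prod_vm_{n,v}(x_v,z_v)\exp\Big\{\sum_{S\text{ connected}}U_{n,S}(x_S,z_S)\Big\}\dd z.
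\]
The $m_{n,v}$ are continuous Markov densities with values in $[\kappa^{-1},\kappa]$. The $U_{n,S}$ are continuous and satisfy $\|U_{n,S}\|_\infty\le\chi^{|S|}$.
\item \textbf{Likelihood.} $G_n=\prod_vg_{n,v}$, with $g_{n,v}\ge0$ and $0<\int g_{n,v}<\infty$.
\item \textbf{Smoothness.} $\|M_n\mathsf e_j\|_\infty\le\kappa^{|\supp j|}e^{-|j|/\kappa}$ for all $j$. For finite $E$ we assume $q\le\kappa$, which implies this bound.
\end{enumerate}
The algorithm does not use the decomposition in (A1). No constant below depends on the likelihoods.

Let $P_n$ be the product kernel with densities $m_{n,v}$. We fix
\[
 \lambda=1-\min\{\kappa^{-2},e^{-\kappa/\eps}\},\qquad R=\frac8{1-\lambda},\qquad\sigma=\frac{1+\lambda}2,\qquad\omega=\frac{1+\sigma}2,
\]
so that $1+\lambda(R+3)\le\sigma R$. We abbreviate $\|\cdot\|_{R,\theta}$ to $\|\cdot\|_\theta$ and put
\[
 u=\sup_n\max_v\sum_{S\ni v}(4R+14)^{|S|}e^{\theta|S|}\|U_{n,S}\|_\infty.
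\]
By \eqref{eq:count}, $u\to0$ as $\chi\to0$ for fixed $\theta$, uniformly in the graph. Constants $C$ and $r_0$ may change from line to line. They depend only on $(\kappa,\Delta,\eps)$, and in particular not on $\theta$.

We always take $u\le1/4$. Changing $z_T$ then changes the exponent in (A1) by at most $|T|\log2$. Hence, for every probability measure $\eta$,
\begin{equation}\label{eq:twosided}
 (2\kappa)^{-|T|}\le(\eta M_n)_T\le(2\kappa)^{|T|}.
\end{equation}

\subsection{Contraction of the prediction step}

The basic estimate says that integrating $e^H$ against a product kernel is nearly linear in $H$.

\begin{lemma}\label{lem:cluster}
Let $Q$ be a product Markov kernel, between arbitrary product spaces indexed by $V$, with coefficient $\lambda'\le1$. Let $R_1,R_2\ge1$ and $\sigma'\in[1/2,1)$ satisfy $1+\lambda'R_2\le\sigma'R_1$. Given functions $U_S(x_S,z_S)$ and $\theta\ge0$, put
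\[
 \bar u=\max_v\sum_{S\ni v}(2+4R_2)^{|S|}e^{\theta\st S}\|U_S\|_\infty,\qquad
 (\cL H)^T(z)\equiv\log\int Q(z,\dd x)e^{H^T(x)+U^T(x,z)}.
\]
There are $r_0,C$, depending only on $\sigma'$, such that the following hold when $\bar u\le r\le r_0$.
\begin{enumerate}[label=(\alph*)]
\item $\|QH\|_{R_2,\theta}\le\sigma'\|H\|_{R_1,\theta}$ and $\|\cL0\|_{R_2,\theta}\le\bar u$. On the ball $\|H\|_{R_1,\theta}\le r$, the map $\cL-Q$ is $Cr$-Lipschitz into $\|\cdot\|_{R_2,\theta}$.
\item For $H$ in this ball and any interaction $J$, there is an interaction $\widetilde J$ with
\[
 \frac{Q(J^Ve^{H^V+U^V})}{Q(e^{H^V+U^V})}\equiv\widetilde J^V,\qquad\|\widetilde J\|^\Sigma_{R_2,\theta}\le(\sigma'+Cr)\|J\|^\Sigma_{R_1,\theta}.
\]
\end{enumerate}
\end{lemma}

The proof is a cumulant expansion and is given in Appendix~\ref{app:proofs}. We write $\cL_Q$ for $\cL$ when $U=0$.

Let $\eta^0$ be a product law and $\rho^0=\eta^0P_n$. For $\eta\propto\eta^0e^{H^V}$, define $\cP H=h[\eta M_n|\rho^0]$.

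\begin{proposition}\label{prop:predict}
Assume (A1), and let $\theta\ge0$ and $u\le r\le r_0$. Then $\|\cP0\|_\theta\le2u$, and $\cP$ is $(\sigma+Cr)$-Lipschitz for $\|\cdot\|_\theta$ on the ball of radius $r$.
\end{proposition}

\begin{proof}
We write $\cP$ as a composition of three maps.

The reversed kernels $B_v(z,\dd x)=\eta_v^0(\dd x)m_{n,v}(x,z)/\rho_v^0(z)$ dominate $\kappa^{-2}\eta_v^0$, so their product has coefficient $\lambda$. Let $\cL$ be the map of Lemma~\ref{lem:cluster} for this kernel and $U=U_n$. Then $\eta M_n\propto\rho^0\exp(\cL H)^V$. By the lemma, $\cL$ is $(\sigma+Cr)$-Lipschitz from $\|\cdot\|_{R,\theta}$ to $\|\cdot\|_{R+3,\theta}$, and $\|\cL0\|_{R+3,\theta}\le u$.

To compute all marginals at once, add a symbol $*$ to $E$. Put $\Pi_v(z,\cdot)=\delta_z$ for $z\in E$ and $\Pi_v(*,\cdot)=\rho_v^0$. Then $F=\cL_\Pi\cL H$ satisfies
\[
 F^V(z_T,*)\equiv\log\{(\eta M_n)_T/\rho_T^0\}(z_T).
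\]
The lemma with $\lambda'=1$ shows that $\cL_\Pi$ is $(1+Cr)$-Lipschitz from $\|\cdot\|_{R+3,\theta}$ to $\|\cdot\|_{R+1,\theta}$ on the ball of radius $2r$. It maps $0$ to $0$.

Finally, (F3) with base point $*$ gives $(\cP H)_A=\sum_{S\supset A}(F_S)_{[A]}$. This linear function of $F$ has norm at most one, since
\[
 \sum_{A\ni v}e^{\theta\st A}\sum_{S\supset A}(1+R)^{|A|}D_AF_S\le\sum_{S\ni v}e^{\theta\st S}|F_S|_{R+1}.\qedhere
\]
\end{proof}

\subsection{Exact and truncated potentials}\label{sec:potential}

In this section the time index is omitted. Let $\rho^0$ be a product density with bounded logarithm, and let $\psi^0$ be a sum of bounded single-site functions. Then $Q=K_{\psi^0}$ is a product kernel. Define $\pi^0$, $\eta^0$ and the reversed product kernel $Q^*$ by
\[
 \pi^0(\dd x,\dd y)=\rho^0(\dd x)Q(x,\dd y)=\eta^0(\dd y)Q^*(y,\dd x).
\]
Each factor of $Q$ or $Q^*$ is a fixed measure reweighted by $e^{-c/\eps}\in[e^{-\kappa/\eps},1]$. Both kernels therefore have coefficient $\lambda$. By Lemma~\ref{lem:cluster}, $\cL_Q$ and $\cL_{Q^*}$ fix $0$ and are $\omega$-Lipschitz for $\|\cdot\|_\theta$ on a ball whose radius does not depend on $\theta$.

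If $\rho\propto\rho^0e^{h^V}$ and $\psi$ is an interaction, then
\begin{equation}\label{eq:plan}
 \rho(\dd x)K_{\psi^0+\psi^V}(x,\dd y)\propto\pi^0(\dd x,\dd y)\,e^{\phi^V(x)+\psi^V(y)},\qquad\phi=h-\cL_Q\psi.
\end{equation}
Integrating out $x$ gives
\begin{equation}\label{eq:output}
 \rho K_{\psi^0+\psi^V}\propto\eta^0\exp\cT(h,\psi)^V,\qquad\cT(h,\psi):=\psi+\cL_{Q^*}(h-\cL_Q\psi).
\end{equation}
For small arguments, $\cT$ is $1$-Lipschitz in $h$ and $2$-Lipschitz in $\psi$, and
\begin{equation}\label{eq:linear}
 \|\cT(h,\psi)-Q^*h-(I-Q^*Q)\psi\|_\theta\le C(\|h\|_\theta+\|\psi\|_\theta)^2.
\end{equation}

Now take $\psi^0=\Psi_V(\rho^0)$. By uniqueness in \eqref{eq:system}, this is a sum of single-site functions, and $\eta^0\propto G\rho^0$.

\begin{theorem}[Cluster expansion of the Schr\"odinger potential]\label{thm:potential}
Assume (A2). Let $\theta\ge0$ and $h=h[\rho|\rho^0]$, with $\|h\|_\theta\le r_0$. Define the interaction $\psi$ by $\psi^T\equiv\Psi_T(\rho_T)-\Psi_T(\rho_T^0)$.
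\begin{enumerate}[label=(\alph*)]
\item $\|\psi\|_\theta\le C\|h\|_\theta$, and $\psi$ is a $C$-Lipschitz function of $h$ for $\|\cdot\|_\theta$.
\item Let $\cS$ be any collection of sets and let $\psi'=\one_\cS\psi+e$, with $\|e\|_\theta\le r_0$. Then
\[
 \|\cT(h,\psi')\|_\theta\le\|h\|_\theta+C\|h\|_\theta^2+2\|e\|_\theta,\qquad\|\cT(h,\psi')-h\|_0\le2\|\psi'-\psi\|_0.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Consider the map $(\phi,\psi)\mapsto(h-\cL_Q\psi,\;h-\cL_{Q^*}\phi)$ on pairs of interactions, with the maximum of the two norms. It is an $\omega$-contraction of the ball of radius $\|h\|_\theta/(1-\omega)$. For every $T$, its fixed point satisfies
\[
 \phi^T\equiv\log(\rho_T/\rho_T^0)-\log Qe^{\psi^T},\qquad\psi^T\equiv\log(\rho_T/\rho_T^0)-\log Q^*e^{\phi^T}.
\]
These are the equations \eqref{eq:system} for $\rho_T$, after subtracting the solution for $\rho_T^0$. By uniqueness, the second component of the fixed point is the interaction in the statement. Both claims in (a) follow, with $C=(1-\omega)^{-1}$.

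The fixed point equation says that $\cT(h,\psi)=h$. This gives the second bound in (b). With \eqref{eq:linear}, it also gives
\[
 (I-Q^*Q)\psi=h-Q^*h+\cO(\|h\|_\theta^2).
\]
The operators $Q$ and $Q^*$ act term by term, so they commute with $\one_\cS$. A second use of \eqref{eq:linear} yields
\[
 \cT(h,\one_\cS\psi)=\one_\cS h+\one_{\cS^c}Q^*h+\cO(\|h\|_\theta^2).
\]
By (F2), the first two terms together have norm at most $\|h\|_\theta$. Adding $e$ costs at most $2\|e\|_\theta$.
\end{proof}

The coefficient of $\|h\|_\theta$ in (b) is exactly one. To first order, retained terms receive the exact Bayes update and discarded terms are averaged by $Q^*$. The contraction of the prediction step, however slight, therefore survives a full cycle. By Proposition~\ref{prop:predict}, for small $r$,
\begin{equation}\label{eq:cycle}
 \|\cP\cT(h,\psi')\|_\theta\le\omega\|h\|_\theta+2\|e\|_\theta+2u\qquad\text{if }\|h\|_\theta,\|e\|_\theta,u\le r.
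\end{equation}

We now fix $r=r(\kappa,\Delta,\eps)\le1$ so that \eqref{eq:cycle} holds. We also take it small enough that the finitely many factors $\sigma+Cr$ used below are at most $\omega$, and that $Cr\le1/2$ in the last step of the proof of Theorem~\ref{thm:main}. The safeguard level is $b=(1-\omega)r/4$.

\begin{lemma}\label{lem:apriori}
Assume (A1), (A2) and $u\le b$. Let $\rho^0$ be the product of the single-site marginals of $\widehat\rho_n$, and put $I_n=\|h[\widehat\rho_n|\rho^0]\|_\theta$. Then $I_n\le r$ for every $n\ge1$ and every realization.
\end{lemma}

\begin{proof}
This choice of $\rho^0$ removes the singleton terms, so it minimizes the norm among product densities. Proposition~\ref{prop:predict} therefore gives $I_1\le2u$. Suppose that $I_n\le r$. Apply \eqref{eq:output} with $\psi^0=\sum_v\widehat\psi_{n,\{v\}}$ and with $\psi$ equal to the remaining learned terms. The safeguard gives $\|\psi\|_\theta\le b$, so $\|\cT(h,\psi)\|_\theta\le r+2b$. Hence $I_{n+1}\le\omega(r+2b)+2u\le r$.
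\end{proof}

\subsection{Particle-level errors}

We compare the fitted potentials with those of $\widehat\rho_n$, the law produced by the learned kernels themselves. Define the interaction $e_n$ by
\[
 e_{n,S}=\sum_{\emptyset\ne T\subset S}(-1)^{|S\setminus T|}\{\Psi_{n,T}(\check\rho_{n,T})-\Psi_{n,T}(\widehat\rho_{n,T})\}\quad\text{for }S\in\cF,
\]
and $e_{n,S}=0$ otherwise. Put $m=\lceil\log^2(1/\delta)\rceil$.

\begin{proposition}\label{prop:noise}
Assume (A1)--(A3) and let $\gamma\in(0,1]$. There are $\theta_*$ and $\delta_*$, depending only on $(\kappa,\Delta,\eps,\gamma)$, with the following property. Suppose that $\theta\ge\theta_*$, $u\le b$, $\delta\le\min\{\delta_*,e^{-\theta}\}$, $\alpha\in(0,1)$ and $N\ge\delta^{-2-\gamma}\log(2d/\alpha)$. Then for each $n$, with probability at least $1-\alpha$,
\begin{equation}\label{eq:good}
 \|e_p\|_0\le\delta\quad\text{and}\quad\|e_p\|_\theta\le\delta^{\gamma/8}\qquad\text{for all }\max\{1,n-m\}\le p\le n.
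\end{equation}
\end{proposition}

The difficulty is that each sampling error is propagated by later kernels that were fitted to it. The proof, in Appendix~\ref{app:proofs}, uses the fact that every kernel passing the safeguard contracts observables, however it was fitted.

\subsection{Time-uniform error and ensemble size}

\begin{theorem}[Main result]\label{thm:main}
Fix $\kappa$, $\Delta$, $\eps>0$ and $\gamma\in(0,1]$. There are positive constants $\chi_0,\delta_0,C$ and tuning constants $R,\theta,b$, depending only on these four quantities, such that the following holds. Assume (A1)--(A3) with $\chi\le\chi_0$. Let $\delta\le\delta_0$ and $\alpha\in(0,1)$, and run Algorithm~\ref{alg} with
\[
 N\ge\delta^{-2-\gamma}\log(2d/\alpha).
\]
Then for every $n\ge1$, with probability at least $1-\alpha$,
\begin{gather}
 |\widehat\eta_n(\varphi)-\eta_n(\varphi)|\le C\delta\sum_{v\in V}D_v\varphi\quad\text{for all bounded measurable }\varphi,\label{eq:local}\\
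 \KL(\widehat\pi_n\Vert\pi_n)+\KL(\pi_n\Vert\widehat\pi_n)\le Cd\delta^2.\label{eq:global}
\end{gather}
\end{theorem}

\begin{proof}
The constants $R,r,b$ are already fixed. Take any $\theta\ge\max\{1,\theta_*\}$. With $C$ from Theorem~\ref{thm:potential}(a), choose $\beta>0$ such that $3\beta\le r$ and $(3C+1)\beta\le b$. Then choose $\chi_0$ and $\delta_0$ so that Proposition~\ref{prop:noise} applies and $2u+2\delta^{\gamma/8}\le(1-\omega)\beta$. We work on the event \eqref{eq:good}.

Call a sequence of product laws a \emph{reference flow} if $\rho_{p+1}^0\propto(G_p\rho_p^0)P_{p+1}$. Let $\rho_p^\star$ be the reference flow with $\rho_1^\star=\mu_0P_1$, and put $h_p=h[\rho_p|\rho_p^\star]$. The Bayes step multiplies $\rho_p$ and $\rho_p^\star$ by the same function. Hence $h_1=\cP0$ and $h_{p+1}=\cP h_p$, where $\cP$ is the map for the time and reference in question. Proposition~\ref{prop:predict} gives $\|h_p\|_\theta\le\beta$ for all $p$.

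\emph{Step 1: one cycle.} Let $p$ be a time covered by \eqref{eq:good}. Take a reference flow for which $\widehat h_p=h[\widehat\rho_p|\rho_p^0]$ satisfies $\|\widehat h_p\|_\theta\le r$, and let $\psi_p$ be the interaction that Theorem~\ref{thm:potential} associates with $\widehat h_p$. The potential used by the algorithm is
\[
 \Psi_{p,V}(\rho_p^0)+(\psi_p')^V,\qquad\psi_p'=\one_\cS(\psi_p+e_p).
\]
Here $\cS$ consists of the singletons if the safeguard is triggered, and $\cS=\cF$ otherwise. In both cases $\widehat h_{p+1}=\cP\cT(\widehat h_p,\psi'_p)$, and \eqref{eq:cycle} gives
\begin{equation}\label{eq:recursion}
 \|\widehat h_{p+1}\|_\theta\le\omega\|\widehat h_p\|_\theta+(1-\omega)\beta.
\end{equation}

\emph{Step 2: recovery from earlier failures.} We find a time $p_0$ with
\begin{equation}\label{eq:recovered}
 \|h[\widehat\rho_{p_0}|\rho_{p_0}^\star]\|_\theta\le3\beta.
\end{equation}
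If $n\le m+1$, take $p_0=1$, since $\widehat\rho_1=\rho_1$. Otherwise, start a reference flow at time $s=n-m$ from the product of the marginals of $\widehat\rho_s$. Lemma~\ref{lem:apriori} and \eqref{eq:recursion} give $\|\widehat h_{s+t}\|_\theta\le\beta+\omega^tr$.

After one prediction, the single-site densities of this flow and of $\rho^\star$ lie in $[\kappa^{-1},\kappa]$. Birkhoff's theorem then gives
\[
 \osc\log(\rho^0_{s+t,v}/\rho^\star_{s+t,v})\le4\log\kappa\,(\tanh\log\kappa)^{t-1},\qquad t\ge1.
\]
Changing the reference to $\rho^\star$ changes the norm by at most $Re^\theta$ times this quantity. So \eqref{eq:recovered} holds at $p_0=s+t_0$, where $t_0$ depends only on $(\kappa,\Delta,\eps,\theta)$. After decreasing $\delta_0$, we have $m\ge t_0$ and $\omega^{m-t_0}\le\delta$.

\emph{Step 3: comparison with the filter.} From now on the reference is $\rho^\star$. By \eqref{eq:recursion}, $\|\widehat h_p\|_\theta\le3\beta$ for $p_0\le p\le n$. Hence $\|\psi_p+e_p\|_\theta\le(3C+1)\beta\le b$, and the safeguard is not triggered. Only sets with $\st S\ge\ell+1$ are then discarded, so
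\begin{equation}\label{eq:fit}
 \|\psi_p'-\psi_p\|_0\le e^{-\theta(\ell+1)}\|\psi_p\|_\theta+\|e_p\|_0\le2\delta.
\end{equation}
Theorem~\ref{thm:potential}(b), and Proposition~\ref{prop:predict} with $\theta=0$, give
\[
 \|\widehat h_{p+1}-h_{p+1}\|_0\le\omega\|\cT(\widehat h_p,\psi_p')-h_p\|_0\le\omega\big(\|\widehat h_p-h_p\|_0+4\delta\big).
\]
Either the initial difference is zero, or it is at most $4\beta$ and there are $m-t_0$ steps. In both cases $\|\widehat h_n-h_n\|_0\le C\delta$.

\emph{Step 4: from interactions to measures.} By \eqref{eq:plan}, $\pi_n\propto\pi^0e^{F_0}$ and $\widehat\pi_n\propto\pi^0e^{F_1}$ for the same product measure $\pi^0$. Regard each pair $(x_v,y_v)$ as a single coordinate. Step 3, \eqref{eq:fit} and Theorem~\ref{thm:potential}(a) show that $F=F_1-F_0$ satisfies $\max_vD_vF\le C\delta$. Moreover, for $t\in[0,1]$ and $F_t=F_0+tF$,
\[
 \max_v\sum_{w\ne v}D_{\{v,w\}}F_t\le Cr\le\tfrac12.
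\]
The Dobrushin matrix $\mathsf C$ of $\pi^{(t)}\propto\pi^0e^{F_t}$ has zero diagonal and satisfies $\mathsf C_{vw}\le D_{\{v,w\}}F_t$. Its row and column sums are therefore at most $1/2$. The covariance inequality \cite[Proposition~8.34]{georgii} states that in this situation
\[
 |\operatorname{Cov}_{\pi^{(t)}}(\varphi,F)|\le\frac14\sum_{v,w}D_v\varphi\,\Big(\sum_{k\ge0}\mathsf C^k\Big)_{vw}D_wF.
\]
The right side is at most $C\delta\sum_vD_v\varphi$. The covariance is the derivative of $t\mapsto\pi^{(t)}(\varphi)$, so
\[
 |\widehat\pi_n(\varphi)-\pi_n(\varphi)|\le C\delta\sum_vD_v\varphi.
\]
For functions of $y$ this is \eqref{eq:local}. For $\varphi=F$ the left side is the sum of the two divergences, which proves \eqref{eq:global}.
\end{proof}

\begin{corollary}[Sampling the whole filter]\label{cor:tv}
Assume (A1)--(A3) with $\chi\le\chi_0$, and let $\tau,\alpha\in(0,1)$. There is a choice of $\delta$ and of
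\[
 N=\cO\big((d/\tau^2)^{1+\gamma/2}\log(2d/\alpha)\big)
\]
such that $\mathbb P(\|\widehat\eta_n-\eta_n\|_{\rm TV}>\tau)\le\alpha$ for every $n$.
\end{corollary}

\begin{proof}
Take $\delta=\min\{\delta_0,\tau/\sqrt{Cd}\}$ in \eqref{eq:global} and apply Pinsker's inequality.
\end{proof}

Averages over evaluation particles thus estimate the conditional expectation of any bounded function of the full state. A standard Assouad argument shows that \eqref{eq:global} is nearly optimal.

\begin{proposition}\label{prop:lower}
Consider any procedure that learns about $M_n$ only through $N$ simulations and returns a law $\widehat\eta_n$. There is a model satisfying (A1)--(A3), with $\kappa=3$ and $\chi=0$, for which $\KL(\widehat\eta_n\Vert\eta_n)\ge d/(256N)$ with probability at least $1/7$.
\end{proposition}

\begin{proof}
Let $E=\{0,1\}$ and $G_n=1$, and fix all other kernels. Take $M_n(x,\cdot)=\bigotimes_v\mathrm{Bernoulli}(\frac12+s_va)$, where $a=1/(8\sqrt N)$ and the $s_v$ are independent uniform signs. Flipping one sign changes the law of the simulations by at most $18Na^2$ in Kullback--Leibler divergence, and so by at most $3/8$ in total variation.

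Guessing $s_v$ from the sign of $\widehat\eta_n(x_v=1)-\frac12$ therefore fails with probability at least $1/4$. It follows that at least $d/8$ guesses fail with probability at least $1/7$, and this remains true for some fixed signs. Since $\eta_n$ is a product, $\KL(\widehat\eta_n\Vert\eta_n)$ dominates the sum of the marginal divergences. On the event just described, Pinsker's inequality bounds this sum below by $2a^2d/8$.
\end{proof}

\section{Examples}\label{sec:examples}

Write $\mathcal N(v)$ for the set consisting of $v$ and its neighbours.

\subsection{Interacting finite-state chains}

Let $E$ be finite and $M_n(x,\dd z)=\prod_vf_{n,v}(x_{\mathcal N(v)},z_v)\,\dd z$, as in \cite{rvh}. Suppose that $|\log(f_{n,v}/m_{n,v})|\le a$ for single-site densities $m_{n,v}$ as in (A1). Take
\[
 U_{n,S}=\sum_{v:\,\mathcal N(v)=S}\log(f_{n,v}/m_{n,v}).
\]
For $\chi_0\le1$, the bound in (A1) holds with $\chi=\chi_0$ as soon as $(\Delta+1)a\le\chi_0^{\Delta+1}$. The single-site dynamics need not be close to independent sampling.

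\subsection{Coupled diffusions on the circle}

Let $M_n$ be the time-one kernel of
\[
 \dd X_t=-\nabla(\mathcal V+\mathcal W)(X_t)\,\dd t+\sqrt2\,\dd B_t,\qquad
 \mathcal V=\sum_vV_v(x_v),\quad\mathcal W=a\sum_{v\sim w}W_{vw}(x_v,x_w).
\]
Here $|a|\le1$, and $V_v,W_{vw}$ are trigonometric polynomials with uniformly bounded degrees and coefficients. The $V_v$ may have several wells.

\begin{proposition}
There is $\kappa$, independent of $a$ and $d$, such that for every $\chi\in(0,1)$ the kernels $M_n$ satisfy (A1) and (A3) when $|a|$ is small enough, uniformly in $d$.
\end{proposition}

\begin{proof}
For $a=0$ the coordinates are independent elliptic diffusions on the circle. Their transition densities are continuous and bounded above and below. Let $\mathcal A$ be the generator for $a=0$. By Girsanov's theorem and It\^o's formula, the log-density of the coupled path law with respect to the uncoupled one is
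\[
 \tfrac12\{\mathcal W(X_0)-\mathcal W(X_1)\}+\int_0^1\big(\tfrac12\mathcal A\mathcal W-\tfrac14\|\nabla\mathcal W\|^2\big)(X_t)\,\dd t.
\]
This is a sum over $v$ of continuous functionals of the paths in $\mathcal N(v)$, each of size $\cO(|a|)$.

Given their endpoints, the uncoupled paths are independent bridges, which depend continuously on the endpoints. Apply the expansion in the proof of Lemma~\ref{lem:cluster} with $Q$ the bridge kernel, $H=0$, $\theta=\log(1/\chi)$, and these functionals in place of $U$. The resulting terms are indexed by connected sets. By \eqref{eq:anchored}, the term indexed by $S$ has supremum norm at most $\chi^{|S|}$ when $|a|$ is small. This gives (A1).

For (A3), write $\mathsf b$ for the drift. For real $\xi$, Girsanov's theorem applied to $X_t+t\xi$ gives
\[
 e^{\mathrm ij\cdot\xi}\,\E e^{\mathrm ij\cdot X_1}=\E\Big[e^{\mathrm ij\cdot X_1}\exp\Big(\int_0^1k_t\cdot\dd B_t-\tfrac12\int_0^1k_t\cdot k_t\,\dd t\Big)\Big],
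\]
where $k_t=\{\xi+\mathsf b(X_t-t\xi)-\mathsf b(X_t)\}/\sqrt2$. Both sides are entire in $\xi$, so we may take $\xi_v=-\mathrm i\operatorname{sgn}j_v$. Then $k_t$ has at most $(\Delta+1)|\supp j|$ nonzero entries, all uniformly bounded. Hence
\[
 e^{|j|}\,|\E e^{\mathrm ij\cdot X_1}|\le\exp\big(\tfrac12\sup\|\operatorname{Im}k_t\|^2\big)\le\kappa^{|\supp j|}.\qedhere
\]
\end{proof}

\section{Conclusion}

For weakly interacting systems on graphs of bounded degree, a filter based on learned Schr\"odinger potentials attains nearly the Monte Carlo rate at every site. It also samples the full filter with nearly linearly many particles. The estimates are uniform in time, and they include both the training error and the dependence between particles.

The results have limits. The threshold $\chi_0$ is not explicit and decreases with $\eps$. We therefore do not cover the vanishing regularization of the multilevel scheme in \cite{zhao}, and we do not compare different values of $\eps$. The signal is assumed to be simulated exactly. On the circle we bound the number of particles but not the cost of quadrature. Unbounded state spaces and strong interactions are not treated, and the algorithm has not been tested numerically.

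\appendix
\section{Deferred proofs}\label{app:proofs}

\subsection*{Proof of Lemma~\ref{lem:cluster}}

\begin{proof}
The bound on $QH$ follows from (F2), since $\lambda'R_2\le\sigma'R_1$. The same bound holds for $\|\cdot\|^\Sigma$. For the rest, allow $H$ to be complex, with $\|H\|_{R_1,\theta}\le2r$.

\emph{Atoms.} Using (F3), split $H$ and $U$ into finitely many \emph{atoms} $f$. Each has a label $S(f)$, a nonempty support $A(f)\subset S(f)$ and a weight $w(f)$:
\[
\begin{array}{lll}
 f=(H_S)_{[A]}: & S(f)=S,\ A(f)=A, & w(f)=e^{\theta\st S}(1+\lambda'R_2)^{|A|}D_AH_S,\\[3pt]
 f=U_S: & S(f)=A(f)=S, & w(f)=e^{\theta\st S}(1+2R_2)^{|S|}\|U_S\|_\infty.
\end{array}
\]
The hypotheses give
\begin{equation}\label{eq:weights}
 \sum_{f:\,v\in S(f)}w(f)(\sigma')^{-|A(f)|}\le\|H\|_{R_1,\theta}+\bar u\le3r.
\end{equation}

Let $F$ be a product of atoms of $H$. Let $W$ be a product of atoms of $U$, and let $S_*$ be the union of their supports. Applying the argument for (F2) outside $S_*$, and the triangle inequality inside it, gives
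\[
 D_AQ(FW)\le2^{|A\cap S_*|}(\lambda')^{|A\setminus S_*|}\|W\|_\infty D_{A\setminus S_*}F.
\]
Thus $|Q(FW)|^+_{R_2}\le(1+2R_2)^{|S_*|}\|W\|_\infty|F|^+_{\lambda'R_2}$. By (F1) and (F3), any atoms satisfy
\begin{equation}\label{eq:moment}
 |Q(f_1\cdots f_k)|_{R_2}^+\le\prod_{i=1}^kw(f_i)e^{-\theta\st{S(f_i)}}.
\end{equation}

\emph{Cumulants.} Let $\cum(f_1,\dots,f_k)(z)$ be the joint cumulant under $Q(z,\cdot)$. Let $\mathsf G$ be the graph on $\{1,\dots,k\}$ joining atoms whose supports meet, and let $\mathsf t(f_1,\dots,f_k)$ be its number of spanning trees. Moments factor over connected components, so the Mayer expansion gives
\[
 \cum(f_1,\dots,f_k)=\sum_{\mathcal B}\Phi(\mathsf G/\mathcal B)\prod_{B\in\mathcal B}Q\Big(\prod_{i\in B}f_i\Big);
\]
see \cite[Chapter~9]{fmn}. Here $\mathcal B$ runs over partitions into blocks that are connected in $\mathsf G$. The number $\Phi(\mathsf G/\mathcal B)$ is the sum of $(-1)^{\#\text{edges}}$ over the connected spanning subgraphs of the quotient graph.

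By Penrose's inequality \cite{penrose}, $|\Phi|$ is at most the number of spanning trees of the quotient. Such a tree, lifted to $\mathsf G$ and joined with a fixed spanning tree of each block, is a spanning tree of $\mathsf G$ with edges of two colours. This coloured tree determines both $\mathcal B$ and the quotient tree. Hence $\sum_{\mathcal B}|\Phi(\mathsf G/\mathcal B)|\le2^{k-1}\mathsf t$. With \eqref{eq:moment}, (F1) and the subadditivity of $\st\cdot$, we obtain
\begin{equation}\label{eq:cumulant}
 e^{\theta\st{\bigcup_iS(f_i)}}\,|\cum(f_1,\dots,f_k)|_{R_2}^+\le2^{k-1}\mathsf t(f_1,\dots,f_k)\prod_iw(f_i).
\end{equation}

\emph{Summing over trees.} Put $a=6r$, and choose $r_0$ so that $e^{2a}\sigma'\le1$. For any root $f$ with support $A$,
\begin{equation}\label{eq:trees}
 \sum_{k\ge0}\frac{2^k}{k!}\sum_{f_1,\dots,f_k}\mathsf t(f,f_1,\dots,f_k)\prod_{i=1}^kw(f_i)\le e^{a|A|}.
\end{equation}
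To see this, let $s_i(A)$ be the contribution of trees of depth at most $i$. Then $s_0=1$ and
\[
 s_{i+1}(A)=\exp\Big\{2\sum_{f':\,A(f')\cap A\ne\emptyset}w(f')s_i(A(f'))\Big\}.
\]
Induction and \eqref{eq:weights} give $s_i(A)\le e^{a|A|}$ for all $i$.

Consider the series $\sum_{k\ge1}\frac1{k!}\sum_{f_1,\dots,f_k}\cum(f_1,\dots,f_k)$, and let $\Lambda_S$ collect its terms with $\bigcup_iS(f_i)=S$. If $v\in S$, some atom has $v$ in its label and can serve as the root. By \eqref{eq:cumulant} and \eqref{eq:trees},
\begin{equation}\label{eq:anchored}
 \sum_{S\ni v}e^{\theta\st S}|\Lambda_S|_{R_2}^+\le\sum_{f:\,v\in S(f)}w(f)e^{a|A(f)|}\le\|H\|_{R_1,\theta}+\bar u.
\end{equation}
The sum $\Lambda^T$ is the cumulant series of the atoms labelled inside $T$. It converges absolutely, so for real $H$ we have $\Lambda^T\equiv\log Qe^{H^T+U^T}$, with exact equality when $H=0$. Hence $\Lambda=\cL H$, and $\|\cL0\|_{R_2,\theta}\le\bar u$.

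The terms with $k=1$ are $QH+QU$. For the terms with $k\ge2$, the factor $e^{a|A|}$ in \eqref{eq:anchored} improves to $e^{a|A|}-1\le Ca(\sigma')^{-|A|}$. Their sum is therefore an analytic function of $H$ that is bounded by $Cr^2$ on the ball of radius $2r$. By Cauchy's estimate it is $Cr$-Lipschitz on the ball of radius $r$. This proves (a).

For (b), differentiate the series in the direction $J$. This gives
\[
 \widetilde J=QJ+\sum_f\sum_{k\ge1}\frac1{k!}\sum_{f_1,\dots,f_k}\cum(f,f_1,\dots,f_k),
\]
where $f$ runs over the atoms of $J$ and the terms are again indexed by the union of their labels. By \eqref{eq:cumulant} and \eqref{eq:trees}, the second part has $\|\cdot\|^\Sigma_{R_2,\theta}$-norm at most $\sum_fw(f)(e^{a|A(f)|}-1)\le Cr\|J\|^\Sigma_{R_1,\theta}$.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:noise}}

\begin{proof}
The constants $L_0,L_1,L_2,L_3$ below depend only on $(\kappa,\Delta,\eps,\gamma)$. Define
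\[
 \zeta_0=\eta_0^N-\mu_0,\qquad\zeta_p=\eta_p^N-\eta_{p-1}^NM_p\widehat K_p,\qquad\xi_p=\frac1N\sum_i\delta_{\check x_p^i}-\eta_{p-1}^NM_p.
\]
Each is an average of $N$ conditionally independent centred terms. For $\zeta_p$ we condition on the past and on $\{\check x_p^i\}$, which fixes $\widehat K_p$.

\emph{Step 1: concentration.} For a fixed complex function with $|f|\le1$, Hoeffding's inequality bounds the probability of $|\zeta_p(f)|>t$ by $4e^{-Nt^2/4}$, and likewise for $\xi_p$. For $j\ne0$ put $k(j)=\st{\supp j}+|j|$. By \eqref{eq:count}, at most $dC^k$ indices have $k(j)=k$. A union bound shows that, with probability at least $1-\alpha$,
\[
 |\xi_p(\mathsf e_j)|+|\zeta_p(M_{p+1}\mathsf e_j)|\le C\sqrt{k(j)}\,s,\qquad s:=\Big(\frac{\log\{2d(4m+2)/\alpha\}}N\Big)^{1/2},
\]
for all $j\ne0$ and all $p\in[n-2m,n]$ for which these terms are defined. We work on this event.

For a nonempty set $T$, sum these bounds over the $j$ supported in $T$ with $|j|\le4\kappa\log(1/\delta)$, using $1\le\delta^{-\gamma/8}e^{-\gamma|j|/(32\kappa)}$. For the remaining $j$ supported in $T$, use (A3) and $e^{-|j|/\kappa}\le\delta^2e^{-|j|/(2\kappa)}$. The total is at most $L_0^{\st T}(\delta^{-\gamma/8}s+\delta^2)$, and we may take $L_0\ge2\kappa$. For small $\delta$, the lower bound on $N$ gives $\delta^{-\gamma/8}s+\delta^2\le\delta^{1+\gamma/4}$. For the same range of $p$, it follows that
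\begin{equation}\label{eq:fresh}
\begin{gathered}
 Z_p:=\max_TL_0^{-\st T}\|(\zeta_pM_{p+1})_T\|_\infty\le\delta^{1+\gamma/4},\\
 \|\check\rho_{p,T}-(\eta_{p-1}^NM_p)_T\|_\infty\le L_0^{\st T}\delta^{1+\gamma/4}\quad(T\in\cF).
\end{gathered}
\end{equation}
Clipping does not increase the second error, by \eqref{eq:twosided}. The same inequality gives $Z_p\le1$ at all times.

\emph{Step 2: propagation by the learned kernels.} Telescoping gives
\begin{equation}\label{eq:telescope}
 \eta_{p-1}^NM_p-\widehat\rho_p=\sum_{t=0}^{p-1}\zeta_tM_{t+1}(\widehat K_{t+1}M_{t+2})\cdots(\widehat K_{p-1}M_p).
\end{equation}
Let $\theta_0=\log L_0$, require $\theta_*\ge\theta_0$, and write $\|\cdot\|^\Sigma$ for $\|\cdot\|^\Sigma_{R,\theta_0}$. We use three deterministic facts.

First, let $f$ be a bounded function on $E^T$ with $\int|f|\le1$. Then $M_pf\equiv J^V$ with $\|J\|^\Sigma\le L_1^{\st T}$. Indeed, $M_pf=P_p(fe^{U_p^V})/P_p(e^{U_p^V})$. Expand this ratio as in the proof of Lemma~\ref{lem:cluster}(b), with $H=0$. Take $f$ itself as the root, with label and support $T$ and weight $L_0^{\st T}\{\kappa(1+2R)\}^{|T|}$. The root occurs only once in each cumulant, and $\|P_p(fW)\|_\infty\le\kappa^{|T|}\|W\|_\infty$. So \eqref{eq:moment} still holds, and \eqref{eq:trees} gives the claim.

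Second, each kernel $M_t$ or $\widehat K_t$ sends $J^V$ to $\widetilde J^V$ plus a constant, with $\|\widetilde J\|^\Sigma\le\omega\|J\|^\Sigma$. This is Lemma~\ref{lem:cluster}(b) with $R_1=R_2=R$. For $\widehat K_t$, the singleton terms are absorbed into the product kernel as in Section~\ref{sec:potential}, and the safeguard bounds the other terms.

Third, $\zeta_tM_{t+1}$ has total mass zero, so
\[
 |\zeta_tM_{t+1}(J^V)|\le\sum_S\osc(J_S)\,\|(\zeta_tM_{t+1})_S\|_\infty\le Z_t\|J\|^\Sigma.
\]

Test \eqref{eq:telescope} against $f$ and take the supremum over $f$. The term $t=p-1$ is bounded directly by the definition of $Z_{p-1}$. With $L_1\ge L_0$, for $n-m\le p\le n$,
\[
 \|(\eta_{p-1}^NM_p-\widehat\rho_p)_T\|_\infty\le L_1^{\st T}\sum_{t<p}\omega^{p-1-t}Z_t\le L_1^{\st T}\,\frac{\delta^{1+\gamma/4}+\omega^m}{1-\omega}.
\]
For small $\delta$ we have $\omega^m\le\delta^2$. Together with \eqref{eq:fresh}, this gives
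\begin{equation}\label{eq:density-error}
 \|\check\rho_{p,T}-\widehat\rho_{p,T}\|_\infty\le L_2^{\st T}\delta^{1+\gamma/4},\qquad T\in\cF.
\end{equation}

\emph{Step 3: potentials.} Both functions in \eqref{eq:density-error} are at least $(2\kappa)^{-|T|}$. We pass to logarithms, apply \eqref{eq:crude}, sum over $T\subset S$, convert $\osc$ to $|\cdot|_R$, and sum over $S\ni v$ using \eqref{eq:count}. Each operation costs a factor of at most $C^\ell$. Hence
\[
 \|e_p\|_0\le L_3^\ell\delta^{1+\gamma/4}.
\]
If $\theta_*\ge8\gamma^{-1}\log L_3$, then $L_3^\ell\le\delta^{-\gamma/8}$. It follows that $\|e_p\|_0\le\delta^{1+\gamma/8}$ and $\|e_p\|_\theta\le e^{\theta\ell}\|e_p\|_0\le\delta^{\gamma/8}$.
\end{proof}

\section{Implementation and cost}\label{app:implement}

Let $E$ be finite. We show that $\theta$ in Theorem~\ref{thm:main} can be chosen so that each time step uses $2N$ simulations and an expected $\cO(dN\delta^{-\gamma})$ further arithmetic operations.

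\paragraph{Potential fitting.}
By \eqref{eq:count}, $|\cF|\le dC^\ell$. Each histogram costs $\cO(N\ell+q^\ell)$. Iterating \eqref{eq:system} reaches accuracy $\delta^2$ in oscillation after $\cO(C^\ell\log(1/\delta))$ operations. Including this error in $e_p$ only changes $L_3$ in the proof of Proposition~\ref{prop:noise}. The inclusion--exclusion sums and the safeguard cost $\cO(dC^\ell)$.

\paragraph{Transport sampling.}
The law $\widehat K_n(x,\cdot)$ can be sampled exactly by the backward construction of \cite{ffg}, applied to a factorized Metropolis chain \cite{mkk}. At rate one, site $v$ proposes a new value from the law proportional to $g_{n,v}\exp\{\widehat\psi_{n,\{v\}}-c(x_v,\cdot)/\eps\}$. Each $S\ni v$ with $|S|\ge2$ draws a uniform variable, and vetoes the move $y\to y'$ if that variable is below
\[
 1-\min\{1,e^{\widehat\psi_{n,S}(y')-\widehat\psi_{n,S}(y)}\}.
\]
This chain is reversible for $\widehat K_n(x,\cdot)$.

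A set $S$ needs to be examined only if its uniform variable is below $\osc\widehat\psi_{n,S}$. If no set needs to be examined, the new value does not depend on the past. Explore the stationary chain backwards from time zero. On average, each update requests at most $\sum_{S\ni v,\,|S|\ge2}|S|\osc\widehat\psi_{n,S}\le b<1$ earlier updates. The exploration therefore ends after at most $d/(1-b)$ updates in expectation, and it determines an exact sample. Each update costs $\cO(C^\ell)$.

The total is $\cO(dNC^\ell)$. The constant $C$ does not depend on $\theta$, and the proof of Theorem~\ref{thm:main} allows any sufficiently large $\theta$. Choosing $\theta\ge\gamma^{-1}\log C$ gives $C^\ell\le\delta^{-\gamma}$.

\end{document}
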